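# A Nonlinear Courant–Fischer Theorem for Gaussian Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Vastola, Gershman and Rajan proposed a variational objective for nonlinear dimensionality reduction and argued that principal component analysis (PCA) maximizes it for Gaussian data. Up to parameterization, their objective is the logarithm of a likelihood-weighted area. It is unbounded, and PCA is a saddle point. We find a sharp condition under which PCA is nevertheless a global optimum in the min–max sense.

Let the data be Gaussian with principal variances $\lambda_1\ge\dots\ge\lambda_D$. If $\lambda_k\ge\lambda_1/2$, the $k$-th min–max width of the data distribution is exactly $(2\pi\lambda_k)^{-1/2}$, and the top $k$ principal components attain it. PCA is then minimax optimal, for weighted area, among nonlinear encoders with $k$ outputs. The formula fails at the first $k$ with $\lambda_k<\lambda_1/2$. For embedded curves and hypersurfaces, the condition $\lambda_1\le2\lambda_D$ decides whether the PCA subspace is a min–max optimum (given an eigengap), and whether all Euler–Lagrange solutions that are graphs over principal subspaces are flat. The min–max proofs use mean curvature flow in one extra dimension. They also show that, for every $n\ge2$, the $(n+2)$-width of the round $n$-sphere is at least $\sqrt2$ times the area of the equator.

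## 1 Introduction

The Courant–Fischer theorem makes PCA optimal among linear maps. Once nonlinear maps compete, optimality is much harder to obtain. Principal curves in the plane, for example, are saddle points of the reconstruction error that motivates them (Duchamp and Stuetzle, 1996).

Vastola, Gershman and Rajan (2025) introduced a coordinate-invariant objective for nonlinear embeddings. They argued that, for Gaussian data, PCA is its global maximizer and its Euler–Lagrange (EL) equations have only linear solutions. Both statements turn out to be false as written. The question behind them remains: does this geometric objective select PCA against nonlinear competitors?

Two bodies of work bear on the question. *Gaussian isoperimetry* gives sharp lower bounds on weighted area in every dimension (Sudakov and Tsirelson, 1974; Borell, 1975). Its extension to higher codimension, Gromov's waist inequality, holds for arbitrary covariance (Akopyan and Karasev, 2018). These results single out the subspace of *least* variance, whereas PCA keeps the subspace of greatest variance.

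*Min–max theory* reaches higher critical levels through the widths $\omega_1\le\omega_2\le\cdots$, a nonlinear analogue of a spectrum (Gromov, 1988; Liokumovich, Marques and Neves, 2018). It has been developed for the isotropic Gaussian in $\mathbb R^3$ by Ketover and Zhou (2018). Exact values are scarce. They include all widths of $S^2$ (Chodosh and Mantoulidis, 2023), the first eight of $S^3$ (see Chu and Li, 2023), and some low widths of nearly round ellipsoids, Berger spheres and products of spheres (Aiex, 2019; Chen and Gaspar, 2025). In sufficiently elongated ellipsoids, min–max produces nonplanar surfaces (Haslhofer and Ketover, 2019).

Here we compute the widths of a Gaussian, in every dimension, for all principal components whose variance is at least half the largest. The factor of two is sharp. The result is a higher-order Gaussian isoperimetric inequality, and it extends Courant–Fischer from hyperplanes to arbitrary hypersurfaces. We then use the same method to prove corrected versions of the two statements above for curves and hypersurfaces.

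## 2 A min–max framework for dimensionality reduction

**What does the embedding objective measure?** Let $p$ be a data density on $\mathbb R^D$ and $q$ a prior density on $\mathbb R^d$, both smooth and positive, with $1\le d<D$. Let $\phi:\mathbb R^d\to\mathbb R^D$ be an injective immersion with image $M$ and metric $g_{ij}=\partial_i\phi\cdot\partial_j\phi$. The objective of Vastola et al. is

$$J[\phi]=\int q\left[\tfrac12\log\det g+\log p(\phi)-\log q\right]dz,$$

subject to the finiteness conditions

$$\mathbb E_q\sqrt{\det g}<\infty,\qquad \mathbb E_q|\phi|^2<\infty. \tag{1}$$

Define the *weighted area* $\mathcal A(M)=\int_Mp\,d\mathcal H^d$. When it is finite,

$$J[\phi]=\log\mathcal A(M)-D_{\rm KL}\!\left(q\,\Big\|\,p(\phi)\sqrt{\det g}\big/\mathcal A(M)\right).$$

The EL equations are $\sum_{i,j}\partial_i(qg^{ij}\partial_j\phi)=q\,\nabla\log p(\phi)$. Put $\mu=q/\sqrt{\det g}$. The left side equals $q(H+\nabla_M\log\mu)$, where $H$ is the mean curvature vector. Its normal and tangential parts give

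$$H=(\nabla\log p)^\perp,\qquad \mu/p\ \text{ is constant on }M. \tag{2}$$

The second condition is the embedding energy conservation of Vastola et al. It forces $\mathcal A(M)<\infty$ and $J=\log\mathcal A(M)$. We therefore work with $\mathcal A$.

**PCA is a saddle point.** Unless stated otherwise, $q$ is now standard Gaussian and $X\sim p=\mathcal N(0,\Sigma)$, where

$$\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_D),\qquad \lambda_1\ge\dots\ge\lambda_D>0,\qquad A=\Sigma^{-1},\qquad a_i=1/\lambda_i.$$

The PCA subspace is $\Pi_d=\operatorname{span}(e_1,\dots,e_d)$. Adding $\varepsilon\sin(Nz_1)e_D$ to the PCA embedding $\sum_{i\le d}\sqrt{\lambda_i}z_ie_i$ preserves injectivity and (1). It changes $J$ by

$$\tfrac12\mathbb E\log\left(1+a_1\varepsilon^2N^2\cos^2Nz_1\right)-\tfrac12a_D\varepsilon^2\,\mathbb E\sin^2Nz_1,$$

which tends to infinity with $N$. So $J$ has no maximizer. The bound $J\le0$ in Vastola et al. assumes $\mathcal A(M)\le1$, which need not hold when $d<D$.

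For the graph of a small map $u=(u_{d+1},\dots,u_D)$ over $\Pi_d$, Taylor expansion gives

$$\frac{\mathcal A(\operatorname{graph}u)}{\mathcal A(\Pi_d)}=1+\frac12\sum_{j>d}\mathbb E\left[|\nabla u_j|^2-a_ju_j^2\right]+O(\|u\|^4) \tag{3}$$

on any fixed finite-dimensional space of Lipschitz maps. Translations lower the area, while rapid oscillations raise it.

**A min–max objective.** For a measurable set $E$, let $\operatorname{Per}(E)$ be the infimum of $\liminf_j\int|\nabla f_j|\,p$ over Lipschitz functions $f_j\to1_E$ in $L^1(p)$. When finite, this is the weighted area of the reduced boundary $\partial^*E$.

An *encoder* is a measurable map $f:\mathbb R^D\to\mathbb R^k$ such that $f(X)$ gives probability zero to every hyperplane. Each linear readout of $f$ cuts the data in two, and we score $f$ by its worst cut:

$$\boxed{\ W[f]=\sup_{\theta\in S^k}\operatorname{Per}\Big\{x:\theta_0+\sum_{i=1}^k\theta_if_i(x)>0\Big\}.\ }$$

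A small score means that no direction in latent space corresponds to a large or convoluted boundary in the data. The score is unchanged by invertible affine maps of the latent space.

Our lower bounds hold for more general families of cuts. Let $\Theta$ be a compact metric space with a continuous involution $\theta\mapsto-\theta$, such that every continuous odd map $\Theta\to\mathbb R^k$ has a zero. By Borsuk–Ulam, $S^k$ is an example. A *$k$-sweepout* is a family of sets $(E_\theta)_{\theta\in\Theta}$ for which $\theta\mapsto1_{E_\theta}$ is continuous in $L^1(p)$ and $1_{E_{-\theta}}=1-1_{E_\theta}$ almost everywhere. The *$k$-width* is

$$\omega_k(p)=\inf_{k\text{-sweepouts}}\ \sup_\theta\operatorname{Per}(E_\theta).$$

The cuts of an encoder form a $k$-sweepout, so $W[f]\ge\omega_k$.

## 3 A solvable case: the low widths of a Gaussian are given by PCA

**The linear case.** For a unit vector $\nu$, the weighted area of $\{\nu\cdot x=t\}$ is the density of $\nu\cdot X$ at $t$. Its largest value is $(2\pi\nu^T\Sigma\nu)^{-1/2}$. Courant–Fischer therefore says that $f_{\rm PCA}(x)=(x_1,\dots,x_k)$ minimizes $W$ among linear encoders, with value $(2\pi\lambda_k)^{-1/2}$.

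**The general case.** Set $\lambda_{D+1}=0$.

**Theorem 1 (Nonlinear Courant–Fischer).** *Let $p=\mathcal N(0,\Sigma)$ on $\mathbb R^D$.*

*(a) For $1\le k\le D+1$,*

$$\omega_k\ge\big(2\pi\max\{\lambda_k,\lambda_1/2\}\big)^{-1/2}.$$

*(b) If $\lambda_k\ge\lambda_1/2$, then, minimizing over all encoders with $k$ outputs,*

$$\boxed{\ \omega_k=\min_fW[f]=W[f_{\rm PCA}]=\frac1{\sqrt{2\pi\lambda_k}}.\ }$$

*(c) If $2\le k\le D$, $\lambda_k<\lambda_1/2$ and $\lambda_k<\lambda_{k-1}$, then some smooth nonlinear encoder has $W[f]<W[f_{\rm PCA}]$.*

Part (a) is proved in Appendices A and B, and it implies (b). Part (c) is proved in Appendix C. Its eigengap condition is automatic at the first $k$ with $\lambda_k<\lambda_1/2$.

**Where does the factor of two come from?** Bend the hyperplane $\{x_k=0\}$ into the parabolic cylinder $x_k=\varepsilon(x_1^2-\lambda_1)$. By the expansion used in (3), the second variation has the sign of $2a_1-a_k$. This "horseshoe" mode gives a local obstruction to optimality. Theorem 1 says that no global obstruction appears earlier.

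To prove this, we approximate each set in a sweepout by the region under a steep graph in one extra Gaussian dimension, of precision $b$. We then move all the graphs down the gradient of weighted area. If $b<2a_1$, their curvature decays exponentially, however complicated the original sets were. We apply the Borsuk–Ulam property only after the flow. At that point every graph is nearly flat, and the linear calculation finishes the proof.

**Near-optimal sweepouts find the principal directions.** The min–max problem identifies eigenvectors as well as eigenvalues, with constants that do not depend on $D$.

**Corollary 2.** *Let $k\le D$ and suppose $\tau:=\max\{\lambda_{k+1}/\lambda_k,\ \lambda_1/(2\lambda_k)\}<1$. Let $0<\delta<1$. Every $k$-sweepout with $\sup_\theta\operatorname{Per}(E_\theta)\le(1+\delta)\omega_k$ contains a set $E$ with $\operatorname{Per}(E)\ge(1-\delta)\omega_k$ whose unit normal $\nu$ satisfies*

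$$\frac1{\operatorname{Per}(E)}\int_{\partial^*E}(1-\nu_k^2)\,p\le\frac{4\delta}{1-\tau}.$$

*Proof.* Stretch every coordinate except $x_k$ by $\tau^{-1/2}$. The $k$-th largest variance is still $\lambda_k$, and the largest is at most $2\lambda_k$. By Theorem 1(b), the $k$-width is unchanged. The perimeter of the stretched copy of $E$, under the stretched Gaussian, is

$$\int_{\partial^*E}\sqrt{1-(1-\tau)(1-\nu_k^2)}\;p\ \le\ \operatorname{Per}(E)-\frac{1-\tau}2\int_{\partial^*E}(1-\nu_k^2)\,p.$$

For some member of the sweepout the left side is at least $(1-\delta)\omega_k$, which is at least $(1-2\delta)\operatorname{Per}(E)$. Both conclusions follow. ∎

## 4 Consequences for optimal embeddings

### 4.1 PCA is a min–max optimum for curves and hypersurfaces

Among affine $d$-planes, $\Pi_d$ has the largest weighted area (Appendix C). Can a nonlinear change of coordinates lower this maximum? Let $\mathcal G$ be the class of smooth diffeomorphisms $G$ of $\mathbb R^D$ with $G-\mathrm{id}$ and $\nabla G$ bounded. Define

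$$\mathcal W_d=\inf_{G\in\mathcal G}\ \sup_L\mathcal A(G(L)),$$

where $L$ ranges over affine $d$-planes. Taking $G=\mathrm{id}$ shows that $\mathcal W_d\le\mathcal A(\Pi_d)$.

**Theorem 3.** *Let $p=\mathcal N(0,\Sigma)$ and $1\le d<D$.*

*(a) If $d\in\{1,D-1\}$ and $\lambda_1\le2\lambda_D$, then $\mathcal W_d=\mathcal A(\Pi_d)$.*

*(b) If $\lambda_1>2\lambda_D$ and $\lambda_d>\lambda_{d+1}$, then $\mathcal W_d<\mathcal A(\Pi_d)$.*

For $d=D-1$, part (a) is Theorem 1(b) applied to the encoder $G^{-1}$. The case $d=1$ is proved in Appendix B, and part (b) in Appendix C.

### 4.2 Nonlinear solutions appear at the same threshold

**Theorem 4.** *Let $p=\mathcal N(0,\Sigma)$, $q=\mathcal N(0,I_d)$ and $1\le d<D$.*

*(a) Suppose $d\in\{1,D-1\}$ and $\lambda_1\le2\lambda_D$. If the image of a solution of the EL equations is a smooth entire graph over the span of $d$ principal axes, then it is a linear subspace spanned by eigenvectors of $\Sigma$.*

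*(b) If $\lambda_1>2\lambda_D$, then for every $d$ the EL equations have a smooth injective solution that satisfies (1) and whose image is a non-flat entire graph over $\Pi_d$.*

The proof is in Appendix D. For isotropic data, the solutions of (2) are the self-shrinkers of mean curvature flow, and the hypersurface case of (a) is the Bernstein theorem of Wang (2011). Part (b) gives counterexamples to the claim in Appendix F of Vastola et al.

## 5 Further consequences of the lower bound

**Adding noise makes PCA optimal for every Gaussian.** Independent noise $\mathcal N(0,\beta I)$ replaces $\lambda_i$ by $\lambda_i+\beta$ and keeps the principal axes. By Theorem 1(b), the top $k$ components are minimax optimal for the noisy data once $\beta\ge\lambda_1-2\lambda_k$. For $\beta\ge\lambda_1$, the first $D$ widths of the noisy data determine the whole spectrum of $\Sigma$.

**The lower bound holds for strongly log-concave data.** Let $\tilde p=e^{-V}$ with $V$ smooth and $\nabla^2V\succeq\Sigma^{-1}$. By the contraction theorem of Caffarelli (2000), $\tilde p$ is the image of $\mathcal N(0,\Sigma)$ under a 1-Lipschitz map. Taking preimages turns sweepouts into sweepouts and does not increase perimeter. Hence Theorem 1(a) also holds for $\omega_k(\tilde p)$.

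**There is a dimension-free gap above the linear widths.** Taking $k=D+1$ gives

$$\omega_{D+1}\ge\sqrt2\,\omega_1$$

for every nondegenerate Gaussian. No larger constant works in all dimensions. For $\Sigma=I$ and $D\ge2$, the encoder $(x,|x|^2)$ cuts along spheres and hyperplanes. The largest weighted area among these belongs to the centered sphere of radius $\sqrt{D-1}$ (Colding and Minicozzi, 2012), and its ratio to $\omega_1$ tends to $\sqrt2$ (Stone, 1994).

The gap transfers to round spheres, whose first $n+1$ widths equal the area of the equator.

**Corollary 5.** *For every $n\ge2$, the Almgren–Pitts widths of the unit sphere satisfy $\omega_{n+2}(S^n)\ge\sqrt2\,|S^{n-1}|$.*

*Proof.* The boundary map from finite-perimeter sets to mod 2 boundaries is a double cover (Marques and Neves, 2021). An Almgren–Pitts $k$-sweepout pulls it back to a double cover $\Theta$ whose first Stiefel–Whitney class has nonzero $k$-th power. Every continuous odd map $\Theta\to\mathbb R^k$ therefore has a zero. The cones over the corresponding sets $\Omega_\theta\subset S^n$ form a $k$-sweepout for the standard Gaussian on $\mathbb R^{n+1}$. In polar coordinates, their perimeters are $(2\pi)^{-1/2}|\partial^*\Omega_\theta|/|S^{n-1}|$. Apply Theorem 1(a) with $k=n+2$. ∎

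The same constant appears in the density bound of Ilmanen and White (2015) for topologically nontrivial area-minimizing cones.

## 6 Discussion

The geometric objective of Vastola et al. does select PCA against nonlinear competitors, provided maximization is replaced by min–max and the relevant variances lie within a factor of two. Beyond that range, the first competitor to win is a horseshoe. A single curvature inequality controls both the global optimality of PCA and the flatness of graphical solutions.

**Limitations.** Theorem 1 covers encoders of every latent dimension, but Theorems 3(a) and 4(a) cover only curves and hypersurfaces. The curvature inequality we use is not available when both dimension and codimension exceed one, and we leave that case open. Theorem 4(a) says nothing about solutions that are not graphs. We do not compute the widths beyond the threshold, and we do not claim that optimal encoders are unique. All results concern the data distribution rather than finite samples.

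## Appendix A. The gradient flow of weighted area flattens graphs

We consider graphs of maps $u:\mathbb R^n\to\mathbb R^m$ with $\min\{n,m\}=1$. Let $P$ and $B$ be positive diagonal matrices of sizes $n$ and $m$, and set

$$K=\operatorname{diag}(P,B),\qquad \rho(Y)\propto e^{-Y\cdot KY/2},\qquad c=2\min\operatorname{spec}K-\max\operatorname{spec}B.$$

Write $\mathcal A_\rho$ for the $\rho$-weighted area in $\mathbb R^{n+m}$, and $K(v)=v\cdot Kv$. With $g_{ij}=\delta_{ij}+u_i\cdot u_j$, the flow is

$$\partial_tu=g^{ij}u_{ij}-(Px\cdot\nabla)u+Bu. \tag{4}$$

Since $(Px,(Px\cdot\nabla)u)$ is tangent to the graph, the normal velocity is $H+(KY)^\perp$.

### A.1 The curvature inequality

Let $h$ be the second fundamental form, and put

$$\sigma=(\det g)^{-1/2}\in(0,1],\qquad R=|h|/\sigma.$$

For a hypersurface, $\sigma$ is the vertical component of the upward unit normal $\nu$. For a curve, it is the horizontal component of the unit tangent $T$. The use of the ratio $R$ is due to Ecker and Huisken (1989) for hypersurfaces and to Altschuler and Grayson (1992) for curves. What we need in addition is its exact response to an anisotropic drift.

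Follow points with velocity $\dot Y=H+KY$. At a fixed time, the derivatives of $\sigma$ and $|h|^2$ are linear in the velocity field, so we can treat its two terms separately.

**The term $H$.** In both cases, the standard evolution equations (see the two papers just cited) give the contributions

$$\dot\sigma=\Delta\sigma+|h|^2\sigma,\qquad \tfrac d{dt}|h|^2=\Delta|h|^2-2|\nabla h|^2+2|h|^4,$$

where $\nabla h$ uses the normal connection. Where $h\ne0$, Kato's inequality $|\nabla|h||\le|\nabla h|$ gives $\frac d{dt}|h|\le\Delta|h|+|h|^3$. So this term contributes at most $\Delta R+2\nabla\log\sigma\cdot\nabla R$ to $\dot R$.

**The term $KY$, for hypersurfaces.** Write $B=b$. Differentiating $g_{ij}=Y_i\cdot Y_j$, $\nu\cdot Y_i=0$ and $h_{ij}=Y_{ij}\cdot\nu$ gives

$$\dot g_{ij}=2Y_i\cdot KY_j,\qquad \dot\nu=-K\nu+K(\nu)\nu,\qquad \dot h_{ij}=K(\nu)h_{ij}.$$

Let $\kappa_i$ be the principal curvatures and $\tau_i$ the unit principal directions. Then

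$$\tfrac d{dt}\log\sigma=K(\nu)-b,\qquad \tfrac d{dt}\log|h|=K(\nu)-2\sum_i\frac{\kappa_i^2}{|h|^2}K(\tau_i).$$

The terms $K(\nu)$ cancel in the ratio. The contribution to $\dot R$ is $-\zeta R$, where

$$\zeta=2\sum_i\frac{\kappa_i^2}{|h|^2}K(\tau_i)-b\ \ge\ c. \tag{5}$$

**The term $KY$, for curves.** Here $P$ is a scalar. Let $N$ be the principal normal. Since $|h|=|Y'\wedge Y''|/|Y'|^3$,

$$\tfrac d{dt}\log\sigma=P-K(T),\qquad \tfrac d{dt}\log|h|=K(N)-2K(T).$$

The contribution to $\dot R$ is again $-\zeta R$, now with

$$\zeta=P+K(T)-K(N)\ \ge\ c. \tag{6}$$

If $P\le\max\operatorname{spec}B$, the inequality is immediate. Otherwise $K(N)\le P$, and $\zeta\ge\min\operatorname{spec}K\ge c$.

In both cases we obtain, on $\{R>0\}$,

$$\boxed{\ \dot R\le\Delta R+2\nabla\log\sigma\cdot\nabla R-\zeta R,\qquad \zeta\ge c.\ } \tag{7}$$

### A.2 Existence and long-time behavior

Call $u_0$ *admissible* if $u_0=\ell+\psi$, with $\ell$ affine and $\psi$ smooth and periodic under a cubic lattice. To remove the drift in (4), set $w(\xi,t)=e^{-tB}u(e^{tP}\xi,t)$.

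**Lemma 6.** *For admissible $u_0$, equation (4) has a unique smooth solution for all $t\ge0$ with $w-\ell$ periodic under the same lattice. It has the following properties.*

1. *The weighted area of the graph is nonincreasing.*
2. *At time $t$, $\sup|h|\le e^{-ct}\sup R(\cdot,0)$.*
3. *At every time, $\sup|w-\ell|\le\sup|\psi|$.*
4. *For a fixed lattice and time, $w(0,t)$ and $\nabla w(0,t)$ depend continuously on $\ell$ and on $\psi\in C^3$. The solution map commutes with $u\mapsto-u$ and with $x\mapsto-x$.*

*Proof.* The equation becomes

$$\partial_tw=\alpha^{ij}w_{ij},\qquad (\alpha^{ij})=\left(e^{2tP}+\nabla w^Te^{2tB}\nabla w\right)^{-1}.$$

This is a quasilinear parabolic problem for $w-\ell$ on a torus, with the same scalar operator acting on every component. Short-time existence and uniqueness are classical. The maximum principle, applied to each linear functional of $w-\ell$, gives property 3.

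Each first derivative of each component of $w$ satisfies a linear parabolic equation with no zeroth-order term. For $m=1$ this follows by differentiating the equation. For $n=1$ it reads $\partial_tw_\xi=(\alpha w_{\xi\xi})_\xi$. Hence $\nabla w$ stays bounded, and the equation is uniformly parabolic on bounded time intervals.

The function $R$ depends only on $t$, $\nabla w$ and $\nabla^2w$, so it is periodic. The maximum principle applied to (7) gives $\sup R(\cdot,t)\le e^{-ct}\sup R(\cdot,0)$. Property 2 follows because $|h|\le R$.

The bounds on $h$ and $\nabla w$ bound $\nabla^2w$ and $\partial_tw$ on bounded time intervals. By interpolation, $\nabla w$ is Hölder continuous in space and time. Schauder estimates then bound all higher derivatives, so the solution exists for all time. These estimates, Arzelà–Ascoli and uniqueness give the continuity in property 4. The symmetries follow from uniqueness.

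Finally, the first variation formula gives

$$\frac d{dt}\mathcal A_\rho=-\int\big|H+(KY)^\perp\big|^2\rho\le0.$$

There are no boundary terms, since $u$ and $\partial_tu$ grow at most linearly and the spatial derivatives of $u$ are bounded. ∎

**Lemma 7.** *Suppose $c>0$. Let $(u_\theta)$ be a family of admissible initial data with uniformly bounded first and second derivatives. Suppose that for every $t$, one of the evolved graphs passes through the origin at time $t$ with a tangent plane of weighted area at least $\Lambda$. Then $\sup_\theta\mathcal A_\rho(\operatorname{graph}u_\theta)\ge\Lambda$.*

*Proof.* Call that evolved graph $M_t$ and its tangent plane $L_t$. The submanifold $M_t$ is complete, and its curvature is at most $Ce^{-ct}$ by Lemma 6. Fix $r$. For large $t$, $M_t$ therefore contains a graph over the disc of radius $r$ in $L_t$, with $C^1$ norm tending to zero as $t\to\infty$. The weighted area of $L_t$ outside that disc tends to zero as $r\to\infty$, uniformly in $t$. Thus $\liminf_t\mathcal A_\rho(M_t)\ge\Lambda$. The flow does not increase area, which proves the claim. ∎

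## Appendix B. Derivation of the min–max lower bounds

### B.1 Sweepouts: proof of Theorem 1(a)

Let $(E_\theta)$ be a $k$-sweepout with $\Omega=\sup_\theta\operatorname{Per}(E_\theta)<\infty$. Put $a_{D+1}=\infty$ and fix $0<b<\min\{a_k,2a_1\}$. In Appendix A take $n=D$, $m=1$, $P=A$ and $B=b$, with $\rho$ normalized to be a probability density. Then $c=\min\{b,\,2a_1-b\}>0$.

**From sets to graphs.** Let $\Phi$ be the standard normal distribution function and let $I=\Phi'\circ\Phi^{-1}$. For smooth $v:\mathbb R^D\to(0,1)$, the graph of $u=\Phi^{-1}(v)/\sqrt b$ has area

$$\mathcal A_\rho(\operatorname{graph}u)=\int\sqrt{b\,I(v)^2+|\nabla v|^2}\;p\ \le\ \sqrt b\int I(v)\,p+\int|\nabla v|\,p. \tag{8}$$

The middle expression is the functional of Bobkov (1997).

Smooth the indicators with the Mehler operator $U_sf(x)=\mathbb Ef(e^{-s}x+\sqrt{1-e^{-2s}}X)$, where $0<s<1$. This operator preserves $p$ and satisfies $\nabla U_sf=e^{-s}U_s\nabla f$. By the definition of perimeter and Fatou's lemma,

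$$\int|\nabla U_s1_{E_\theta}|\,p\le\Omega.$$

For fixed $s$, each derivative of $U_s1_{E_\theta}$ is bounded uniformly in $x$ and $\theta$, and is continuous in $\theta$ locally uniformly in $x$. Since $\Theta$ is compact, $U_s1_{E_\theta}\to1_{E_\theta}$ in $L^1(p)$ uniformly in $\theta$ as $s\to0$.

Choose a smooth cutoff $0\le\chi\le1$, supported in $(-1,1)^D$ and equal to one on $[-\frac12,\frac12]^D$. On $[-r,r]^D$ define

$$v_\theta(x)=\tfrac12+(1-s)\,\chi(x/r)\left(U_s1_{E_\theta}(x)-\tfrac12\right),$$

and extend it periodically. Then $s/2\le v_\theta\le1-s/2$ and $v_{-\theta}=1-v_\theta$. The functions $u_\theta=\Phi^{-1}(v_\theta)/\sqrt b$ are therefore admissible, odd in $\theta$, and continuous in $\theta$ in the $C^3$ norm.

The function $I$ is concave and symmetric about $1/2$, so

$$\int I(v_\theta)\,p\le I\big(\|v_\theta-1_{E_\theta}\|_{L^1(p)}\big).$$

The right side tends to zero with its argument. Also, for fixed $s$, $|\nabla v_\theta|$ is bounded uniformly in $r\ge1$. Given $\varepsilon>0$, we can thus choose $s$ small and then $r$ large so that (8) gives

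$$\sup_\theta\mathcal A_\rho(\operatorname{graph}u_\theta)\le\Omega+\varepsilon.$$

**From graphs to hyperplanes.** Evolve every $u_\theta$ by (4). For each $t$, the map

$$\theta\mapsto\big(u_\theta,\ \partial_1u_\theta,\ \dots,\ \partial_{k-1}u_\theta\big)(0,t)\in\mathbb R^k$$

is continuous and odd by Lemma 6, so it has a zero. The corresponding graph passes through the origin, and its normal $\nu$ there lies in $\operatorname{span}(e_k,\dots,e_{D+1})$. Since $b\le a_k$, we have $\nu\cdot K^{-1}\nu\le1/b$. The tangent plane therefore has area

$$(2\pi\,\nu\cdot K^{-1}\nu)^{-1/2}\ge\sqrt{b/2\pi}.$$

Lemma 7 yields $\Omega+\varepsilon\ge\sqrt{b/2\pi}$. Let $\varepsilon\to0$ and $b\uparrow\min\{a_k,2a_1\}$. ∎

### B.2 Curves: proof of Theorem 3(a) for $d=1$

It suffices to treat $a_D<2a_1$. In the equality case, apply that result to the smaller weight $p(x)e^{-\eta|x|^2/2}$ and let $\eta\to0$.

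Fix $G\in\mathcal G$ with $|G-\mathrm{id}|\le C$. For $v\in S^{D-1}$ and $|y|\le C+1$, write

$$G(y+zv)=y+zv+\psi_{v,y}(z).$$

Then $|\psi_{v,y}|\le C$, the derivatives $\psi'_{v,y}$ are uniformly bounded, and $\psi_{-v,y}(z)=\psi_{v,y}(-z)$.

Multiply $\psi_{v,y}$ by an even cutoff $\chi(z/r)$ and extend it periodically from $[-r,r]$. Call the resulting curve $\phi_{v,y}$. The three properties persist. The curve changes only where $|z|\ge r/2$, and there both curves lie at distance at least $|z|-2C-1$ from the origin. Its weighted length therefore changes by $o(1)$ as $r\to\infty$, uniformly in $(v,y)$.

We now lift each curve to a graph in one extra dimension, as in the ramps of Altschuler and Grayson (1992). Take $n=1$, $m=D$, $P=a_1$, $B=A$ and $\rho(x,u)=e^{-a_1x^2/2}p(u)$. Then $c=2a_1-a_D>0$. The maps $u_{v,y}(x)=\phi_{v,y}(x/\varepsilon)$ are admissible, and

$$\mathcal A_\rho(\operatorname{graph}u_{v,y})\le\int p(\phi_{v,y})\big(|\phi'_{v,y}|+\varepsilon\big)dz\le\sup_L\mathcal A(G(L))+o(1)+O(\varepsilon). \tag{9}$$

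Evolve them by (4) and fix $t$. Let $F_1(v,y)=w_{v,y}(0,t)$, and let $F_2(v,y)$ consist of the last $D-1$ components of $\partial_\xi w_{v,y}(0,t)$. By Lemma 6, these maps are continuous, $F_1$ is even in $v$, $F_2$ is odd in $v$, and $|F_1-y|\le C$.

Thus $(F_1,F_2)$ is a section of a vector bundle of rank $2D-1$ over the $(2D-1)$-manifold $\mathbb{RP}^{D-1}\times\{|y|\le C+1\}$. The straight-line homotopy to the section $(y;v_2,\dots,v_D)$ has no zero on the boundary. The latter section has exactly one zero, which is transverse. By homotopy invariance of the mod 2 intersection number, $(F_1,F_2)$ has a zero.

At that zero the evolved curve passes through the origin. Its tangent lies in the plane spanned by the extra axis and $e_1$. On this plane $K=a_1I$, so the tangent line has weighted length $\sqrt{2\pi\lambda_1}\,p(0)=\mathcal A(\Pi_1)$. Apply Lemma 7 and (9), then let $\varepsilon\to0$ and $r\to\infty$. This gives $\sup_L\mathcal A(G(L))\ge\mathcal A(\Pi_1)$. ∎

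## Appendix C. Bending improves on PCA beyond the threshold

We prove Theorem 3(b) and deduce Theorem 1(c).

**Affine planes.** Let the columns of $V$ be an orthonormal basis for the directions of an affine $d$-plane $L$. Gaussian integration gives

$$\mathcal A(L)=(2\pi)^{d/2}\det(V^TAV)^{-1/2}\max_Lp.$$

By Cauchy–Binet, $\det(V^TAV)=\sum_{|S|=d}\det(V_S)^2\prod_{i\in S}a_i$, and the weights $\det(V_S)^2$ sum to one. So $\Pi_d$ maximizes $\mathcal A(L)$, and it is the unique maximizer if $\lambda_d>\lambda_{d+1}$.

**The deformation.** Assume this eigengap and $a_D>2a_1$. The function $\eta_0(x_1)=x_1^2-\lambda_1$ satisfies $\mathbb E\eta_0'^2=2a_1\mathbb E\eta_0^2$. Cut it off far from the origin and subtract the mean. This gives a smooth even function $\eta$, bounded and with bounded derivative, such that

$$\mathbb E\eta=0,\qquad \mathbb E\eta'^2<a_D\mathbb E\eta^2.$$

Let $G_\varepsilon(x)=x+\varepsilon\eta(x_1)e_D$, which belongs to $\mathcal G$, and put $F(\varepsilon,L)=\mathcal A(G_\varepsilon(L))$.

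Planes near $\Pi_d$ are graphs $x_j=y_j+\sum_{i\le d}l_{ji}x_i$ for $j>d$. Applying $G_\varepsilon$ adds $\varepsilon\eta(x_1)$ to the last component. Since $\eta$ is even and centered, all cross terms in (3) vanish. The quadratic term is one half of

$$-\sum_{j>d}a_jy_j^2+\sum_{i\le d<j}\Big(1-\frac{a_j}{a_i}\Big)l_{ji}^2+\varepsilon^2\,\mathbb E\big[\eta'^2-a_D\eta^2\big].$$

This form is negative definite. So $(0,\Pi_d)$ is a strict local maximum of $F$ in all variables jointly.

The function $F$ is continuous, and it tends to zero as $L$ moves to infinity, uniformly for $|\varepsilon|\le1$. Outside any neighborhood of $\Pi_d$, $F(0,\cdot)$ is bounded away from $\mathcal A(\Pi_d)$. Hence $\max_LF(\varepsilon,L)<\mathcal A(\Pi_d)$ for all small $\varepsilon\ne0$. This proves Theorem 3(b).

For Theorem 1(c), apply the construction to the marginal on $\mathbb R^k$, with $d=k-1$. The encoder $f(x)=(x_1,\dots,x_{k-1},\,x_k-\varepsilon\eta(x_1))$ cuts along the hypersurfaces $G_\varepsilon(L)\times\mathbb R^{D-k}$. Therefore $W[f]<(2\pi\lambda_k)^{-1/2}$. ∎

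## Appendix D. Graphical solutions of the Euler–Lagrange equations

### D.1 Flatness: proof of Theorem 4(a)

We adapt the integral argument used for self-shrinkers by Colding and Minicozzi (2012) and Wang (2011).

Let $M$ be the graph. By (2), it has finite weighted area and is stationary for (4), with $\rho=p$ and $K=A$ after reordering the axes. Here $\zeta\ge c\ge0$. The velocity $H+AY$ is tangent to $M$ and equals $-\nabla_M\log p$. The computations of Appendix A.1 therefore become

$$p^{-1}\operatorname{div}(p\nabla\sigma)\le(C-|h|^2)\sigma,\qquad \operatorname{div}(p\sigma^2\nabla R)\ge\zeta R\,p\sigma^2\ \text{ on }\{R>0\}.$$

Let $\chi_r$ be a compactly supported cutoff equal to one on $\{|Y|\le r\}$, with $0\le\chi_r\le1$ and $|\nabla\chi_r|\le1/r$. Testing the first inequality with $p\chi_r^2/\sigma$ gives

$$\int|h|^2\chi_r^2\,p\le\int\big(|\nabla\chi_r|^2+C\chi_r^2\big)p.$$

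Hence $\int|h|^2p<\infty$. Test the second inequality with $\chi_r^2(R-\varepsilon)_+$, use Young's inequality, and let $\varepsilon\to0$:

$$\int\chi_r^2\left(\tfrac12|\nabla R|^2+\zeta R^2\right)\sigma^2p\le2\int|\nabla\chi_r|^2|h|^2p\xrightarrow[r\to\infty]{}0.$$

The locally Lipschitz function $R$ is therefore constant. Suppose $R>0$. Then $\zeta\equiv0$. Let $U=\ker(A-a_1I)$.

For a curve, (6) forces $T\in U$ everywhere and $K(N)=2a_1$. But $T\in U$ everywhere implies $N\in U$, a contradiction.

For a hypersurface, (5) forces $b=2a_1$, and every principal direction with nonzero curvature lies in $U$. The vertical axis is orthogonal to $U$, so $\sigma$ is constant, and hence so is $|\nabla u|$. Differentiating $|\nabla u|^2$ twice shows that $S=\nabla^2u$ satisfies $\dot S=-S^2$ along the complete flow of $\nabla u$. A symmetric solution of this equation defined for all real times is zero. This again contradicts $R>0$.

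So $M$ is an affine plane. The equation $(AY)^\perp=0$ on $M$ says that its direction space is $A$-invariant and that it contains the origin. ∎

### D.2 Nonlinear solutions: proof of Theorem 4(b)

Rescale so that $a_1=1$, and put $b=a_D>2$. The graph $x_D=u(x_1)$, with $x_j=0$ for $d<j<D$, satisfies the first equation in (2) exactly when

$$u''=(1+u'^2)Z,\qquad Z:=xu'-bu.$$

For $s>0$, solve this equation on its maximal interval in $x\ge0$, with $u(0)=-s$ and $u'(0)=0$. Then $Z(0)>0$ and

$$Z'=x(1+u'^2)Z-(b-1)u'. \tag{10}$$

Define two open sets of parameters:

- $S_1$ contains those $s$ for which $Z$ takes a negative value.
- $S_2$ contains those $s$ for which, at some $x_0$, we have $Z>0$ on $[0,x_0]$ and $x_0u'(x_0)Z(x_0)>b-1$.

They are disjoint. Indeed, after such an $x_0$, (10) shows that $x$, $u'$ and $Z$ all keep increasing.

**Small $s$ lies in $S_1$.** As $s\to0$, $u/s$ converges on compact intervals to the solution of $v''=xv'-bv$ with $v(0)=-1$ and $v'(0)=0$. Thus $Z/s\to y:=v''$, where

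$$(e^{-x^2/2}y')'=-(b-2)e^{-x^2/2}y,\qquad y(0)=b,\qquad y'(0)=0.$$

While $y>0$, the function $e^{-x^2/2}y'$ is negative and decreasing. So $y$ crosses zero, and $Z$ does too for small $s$.

**Large $s$ lies in $S_2$.** Write $\xi=bsx$ and $u=-s+V(\xi)/(bs)$. The equation becomes

$$V''=(1+V'^2)\left(1+\frac{\xi V'-bV}{b^2s^2}\right).$$

As $s\to\infty$, $V'\to\tan\xi$ on compact subsets of $[0,\pi/2)$. There $Z/(bs)\to1$ and $xu'Z\to\xi\tan\xi$, which exceeds $b-1$ near $\pi/2$.

**An entire solution.** Since $(0,\infty)$ is connected, some $s$ lies in neither set. At a first zero of $Z$ we would have $u'>0$, so (10) would give $Z'<0$ and $s\in S_1$. Hence $Z>0$ throughout. Since $s\notin S_2$,

$$\left(\tfrac12\log(1+u'^2)\right)'=u'Z\le\frac{b-1}x.$$

So $u'$ cannot blow up in finite time. The even extension of $u$ is a smooth, entire and strictly convex solution.

**The finiteness conditions.** Parameterize this curve in the $(x_1,x_D)$-plane by signed arclength from its vertex, as $Y(\ell)$. Monotonicity of $u$ on $[0,\infty)$ gives $|\ell|\le2|Y(\ell)|+s$. The probability density proportional to $p(Y(\ell))$ therefore has sub-Gaussian tails. Let $F$ be its distribution function, and define

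$$\phi(z)=Y\big(F^{-1}(\Phi(z_1))\big)+\sum_{i=2}^d\sqrt{\lambda_i}\,z_ie_i.$$

This is a smooth injective immersion, and it pushes $q$ forward to the normalized weighted area measure. Both equations in (2) therefore hold. Its second moment is finite because $|Y(\ell)|\le|\ell|+s$. Finally,

$$\mathbb E_q\sqrt{\det g}=\Big(\prod_{i=2}^d\sqrt{\lambda_i}\Big)\int_{\mathbb R}I(F(\ell))\,d\ell<\infty,$$

since $I(t)\le C\sqrt{t(1-t)}$. Hence (1) holds. ∎
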